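# A SHORT PROOF OF THE CONVERGENCE RATES OF WAHBA'S POLYNOMIAL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wahba's density estimate is the derivative of a polynomial of degree $m$ that interpolates the sample c.d.f. locally at every $k$th order statistic. We give a short proof of her bounds on its mean square error at a point $x$. Suppose that the density $f$ is supported on a compact interval, is bounded above and away from zero there, and that $x$ is an interior point. For suitable $k$, the error is $O(n^{-(2m-1)/(2m)})$ if $f^{(m)}$ is square integrable on the interval, and $O(n^{-2m/(2m+1)})$ if $f^{(m)}$ is bounded there. We recover her explicit constants, with a misplaced root corrected. The rates also hold under her alternative moment condition on the spacings, and then smoothness is needed only near $x$. The bias is bounded by Rolle's theorem. The variance is bounded by one lemma, obtained by measuring the sample outward from $x$.

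## 1. INTRODUCTION AND SUMMARY

Let $t_0<\dots<t_{n-1}$ be an ordered sample from a density $f$ with c.d.f. $F$, and let $F_n$ be the sample c.d.f. multiplied by $n/(n+1)$. Fix a point $x$ and an integer $m\ge1$. For integers $k=k_n$, put

$$\delta=\frac{k}{n+1},\qquad \ell=\Big\lfloor\frac{n-1}{k}\Big\rfloor,\qquad \Omega=\{t_k\le x<t_{(\ell-m+1)k}\}.$$

On the event $\Omega$, take the nodes $x_\nu=t_{(i+\nu)k}$, $\nu=0,\dots,m$. The index $i$ is determined by $x_0\le x<x_1$ if $m=1$, and by $x_1\le x<x_2$ if $m\ge2$. Let $\hat F$ be the polynomial of degree at most $m$ that agrees with $F_n$ at the nodes. The estimate of Wahba [6] is

$$\hat f_{n,m}(x)=\hat F'(x)\ \text{ on }\Omega,\qquad \hat f_{n,m}(x)=0\ \text{ off }\Omega. \tag{1.1}$$

Write $f\in W_p^m(I)$ if $f^{(m-1)}$ is absolutely continuous on the interval $I$ and $f^{(m)}\in L_p(I)$. Throughout, $p$ is $2$ or $\infty$, and $s=m-1/p$. Wahba uses two hypotheses:

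**(H)** $f$ vanishes outside $[a,b]$, $\ 0<\lambda\le f\le\Lambda<\infty$ on $[a,b]$, and $a<x<b$.

**(∗)** $E[(x_j-x_{j-1})^q;\,\Omega]=O(\delta^q)$ for $|q|<8m$ and $j=1,\dots,m$.

The restriction $a<x<b$ is tacit in [6]. It is necessary, because the estimate is almost surely zero at $a$ and at $b$. We prove her two theorems.

**Theorem 1.** *Assume either (H) and $f\in W_2^m[a,b]$, or (∗) and $f\in W_2^m$ on a neighborhood of $x$. If $k\asymp n^{(2m-1)/(2m)}$, then*

$$E|f(x)-\hat f_{n,m}(x)|^2=O\big(n^{-(2m-1)/(2m)}\big). \tag{1.2}$$

**Theorem 2.** *Make the same assumptions with $W_\infty^m$ in place of $W_2^m$. If $k\asymp n^{2m/(2m+1)}$, then*

$$E|f(x)-\hat f_{n,m}(x)|^2=O\big(n^{-2m/(2m+1)}\big). \tag{1.3}$$

The forms with explicit constants, valid under (H), are given in Section 2.

As in [6], we split the error at the polynomial that interpolates the true c.d.f. The bias part is controlled by the following result.

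**Theorem 3.** *Let $x_0<\dots<x_m$, $L=x_m-x_0$, and $f\in W_p^m[x_0,x_m]$. Let $P$ be the polynomial of degree at most $m$ that agrees with a primitive $F$ of $f$ at these points. Then for every $x\in[x_0,x_m]$,*

$$|f(x)-P'(x)|\le c_m\,L^{s}\,\|f^{(m)}\|_{L_p[x_0,x_m]}, \tag{1.4}$$

*where $c_1=2/3$ and $c_m=1/(m-1)!$ for $m\ge2$.*

In [6] the corresponding bound is obtained from an integral remainder and divided differences, with separate calculations for $m=1$, $m=2$ and $m\ge3$. Its constant is larger, and for $m\ge3$ it is restricted to $[x_1,x_{m-1}]$. A footnote there conjectures that the restriction is unnecessary, as (1.4) confirms.

For the variance part, [6] uses three lemmas on order statistics. We replace them by one, which needs no joint densities or fourth-moment expansions. The point is that the index $i$ depends only on the number of observations to the left of $x$, and given that number the two sides of $x$ are independent samples. This also accounts for the randomness of $i$. Lemma 1 of [6] is checked only for fixed indices, which does not by itself cover an index chosen from the data.

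The tools are classical. The use of Rolle's theorem for derivatives of the interpolation error is textbook material (Isaacson and Keller [1]); see Waldron [9] for refined $L_p$ error bounds. The representation of uniform spacings by exponential variables is reviewed by Pyke [4]. The decomposition of the error, and the bound (2.1) up to a constant, come from [6]. What we add is the way these are combined, in particular the Lemma.

The case $m=1$ is a histogram studied by Van Ryzin [5], and the rate (1.3) is that of Parzen's kernel estimates [3]. The report [6] was published as [7], and Wahba [8] later treated $L_p$ classes and optimality. Our statements and comparisons refer to [6]; we have not compared the proofs in [5], [7] and [8] line by line.

## 2. THE ERROR OF THE ALGORITHM AND THE MAIN THEOREMS

Assume that $k\to\infty$ and $k/n\to0$. For a random variable $Z$, write $\|Z\|_q=(E[|Z|^q;\Omega])^{1/q}$. On $\Omega$, put

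$$L=x_m-x_0,\qquad d=\min_j\,(x_j-x_{j-1}),\qquad Y_j=\frac{F(x_j)-F(x_{j-1})}{\delta}\quad(1\le j\le m),$$

$$T=\max_j|Y_j-1|,\qquad R=\max_j\,\max(Y_j,1/Y_j).$$

Let $Q$ be a polynomial of degree at most $m$ with $|Q(x_j)-Q(x_{j-1})|\le h$ for all $j$. Then

$$|Q'(x)|\le m^2h\,L^{m-1}d^{-m}. \tag{2.1}$$

To see this, write $Q-Q(x_0)=\sum_{\nu=1}^m(Q(x_\nu)-Q(x_0))\,\ell_\nu$, where $\ell_\nu(y)=\prod_{\mu\ne\nu}(y-x_\mu)/(x_\nu-x_\mu)$. The $\nu$th coefficient is at most $\nu h$ in absolute value. The denominator of $\ell_\nu$ is at least $\nu d^m$ in absolute value, and the derivative of its numerator at $x$ is at most $mL^{m-1}$. Summing over $\nu$ gives (2.1).

Let $P$ interpolate $F$ at the nodes. Between consecutive nodes $\hat F$ increases by $\delta$, so the increments of $P-\hat F$ are $\delta(Y_j-1)$. By (2.1), on $\Omega$,

$$|f(x)-\hat f_{n,m}(x)|\le|f(x)-P'(x)|+m^2\delta\,L^{m-1}d^{-m}\,T. \tag{2.2}$$

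The first term is handled by Theorem 3, proved in Section 3. For the second we use the following lemma, proved in the Appendix.

**Lemma.** *Let $0<F(x)<1$, $k\to\infty$ and $k/n\to0$. Then $\Pr(\Omega^c)=O(1/n)$, and for each fixed $q\in[1,\infty)$,*

$$\|T\|_2^2\le\frac{m+o(1)}{k},\qquad \|T\|_q=O(k^{-1/2}),\qquad \|R-1\|_q\to0. \tag{2.3}$$

In particular, $\Omega^c$ contributes only $f(x)^2\Pr(\Omega^c)=o(1/k)$ to the mean square error. Also, $0\le R^\gamma-1\le\gamma(R-1)R^\gamma$ for $\gamma>0$. The Cauchy–Schwarz inequality therefore gives $\|R^\gamma-1\|_q\to0$, and hence

$$\|R^s\|_2\le1+o(1),\qquad \|R^{2m-1}T\|_2\le\|T\|_2+\|R^{2m-1}-1\|_4\|T\|_4\le\frac{\sqrt m+o(1)}{\sqrt k}. \tag{2.4}$$

**The bound under (H).** Let $M=\|f^{(m)}\|_{L_p[a,b]}$. The leading constants in (2.26) of [6] are

$$A_p=2a(m)M^2\Big(\frac m\lambda\Big)^{2s},\qquad B=\sqrt3\,m^{2m+3}\frac{\Lambda^{2m}}{\lambda^{2m-2}},$$

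where $a(1)=1$, $a(2)=25/4$, and $a(m)=[2(m+3)/(m-1)!]^2$ for $m\ge3$. (Wahba writes $A$ for $A_2$ and $C$ for $A_\infty$.)

Since $\delta Y_j/\Lambda\le x_j-x_{j-1}\le\delta Y_j/\lambda$, we have

$$L\le\frac{m\delta R}{\lambda},\qquad d\ge\frac{\delta}{\Lambda R}. \tag{2.5}$$

Substituting (1.4) and (2.5) into (2.2) gives

$$|f(x)-\hat f_{n,m}(x)|\le c_mM\Big(\frac{m\delta}{\lambda}\Big)^{s}R^s+m^{m+1}\frac{\Lambda^m}{\lambda^{m-1}}\,R^{2m-1}T\qquad\text{on }\Omega.$$

Now use (2.4) and the inequality $(\alpha+\beta)^2\le3\alpha^2+\frac32\beta^2$. Since $3c_m^2\le2a(m)$ and $\frac32<\sqrt3$, we obtain

$$E|f(x)-\hat f_{n,m}(x)|^2\le\Big(A_p\,\delta^{2s}+\frac Bk\Big)(1+o(1)). \tag{2.6}$$

Taking $k\asymp n^{2s/(2s+1)}$ gives (1.2) and (1.3) under (H). Choosing $k$ to minimize the bracket gives the explicit statements. As in [6], these choices require $M>0$, although (2.6) does not.

**Theorem 1 (explicit form).** *Assume (H), $f\in W_2^m[a,b]$ and $A_2>0$. Let $k\sim\big(B/((2m-1)A_2)\big)^{1/(2m)}\,n^{(2m-1)/(2m)}$. Then*

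$$E|f(x)-\hat f_{n,m}(x)|^2\le(D+o(1))\,n^{-\frac{2m-1}{2m}},\qquad D=2m\left(\frac{A_2B^{2m-1}}{(2m-1)^{2m-1}}\right)^{\frac1{2m}}.$$

**Theorem 2 (explicit form).** *Assume (H), $f\in W_\infty^m[a,b]$ and $A_\infty>0$. Let $k\sim\big(B/(2mA_\infty)\big)^{1/(2m+1)}\,n^{2m/(2m+1)}$. Then*

$$E|f(x)-\hat f_{n,m}(x)|^2\le(G+o(1))\,n^{-\frac{2m}{2m+1}},\qquad G=(2m+1)\left(\frac{A_\infty B^{2m}}{(2m)^{2m}}\right)^{\frac1{2m+1}}.$$

In (2.31)–(2.32) of [6] the denominators are printed outside the roots. This is a slip: substituting her choices (2.27)–(2.28) into her bounds (2.24)–(2.25) gives the values above.

**The bound under (∗).** Suppose that $f\in W_p^m[x-\eta,x+\eta]$ for some $\eta>0$. If $F(x)$ is $0$ or $1$, then $f(x)=0$ by continuity and $\hat f_{n,m}(x)=0$ almost surely. So we may assume that the Lemma applies.

Put $\rho=\max(L/\delta,\delta/d)\ge1$. By (∗), $\|\rho\|_{8m-4}=O(1)$. If $L\le\eta$, we use (2.2) and (1.4). If $L>\eta$, then (2.1) with $Q=\hat F$ and $h=\delta$ bounds the whole error by $(f(x)+m^2\rho^{2m-1})(L/\eta)^s$. Since $L^s\le\delta^s\rho^m$, in both cases

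$$|f(x)-\hat f_{n,m}(x)|\le\text{const}\cdot\delta^s\rho^{3m-1}+m^2\rho^{2m-1}T\qquad\text{on }\Omega.$$

Both $\|\rho^{3m-1}\|_2$ and $\|\rho^{2m-1}\|_4$ are bounded, and $\|T\|_4=O(k^{-1/2})$. The mean square error is therefore $O(\delta^{2s}+1/k)$. This completes the proof of Theorems 1 and 2.

*Remark.* Condition (∗) in [6] could also be read as a uniform bound over all nonrandom indices $i$. That reading implies ours. Sum the bounds for $q=\pm1$ over consecutive cells, using the arithmetic–harmonic mean inequality for $q=-1$. This gives $E(t_{i'k}-t_{ik})^{\pm1}\le K((i'-i)\delta)^{\pm1}$ for a constant $K$. By Fatou's lemma,

$$\big(F^{-1}(w)-F^{-1}(v)\big)^{\pm1}\le K(w-v)^{\pm1}$$

at continuity points $v<w$ of $F^{-1}$. Hence $1/K\le f\le K$ almost everywhere on a compact interval carrying all the mass. Then (2.5) and the Lemma give (∗).

## 3. PROOF OF THE INTERPOLATION THEOREM

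Put $M=\|f^{(m)}\|_{L_p[x_0,x_m]}$ and $g=f-P'$.

If $m=1$, then $P'$ is the mean of $f$ over $[x_0,x_1]$, and Hölder's inequality gives $|f(x)-f(y)|\le M|x-y|^s$. Averaging over $y$, we get $|g(x)|\le ML^s/(s+1)\le\frac23ML^s$.

Let $m\ge2$. The function $F-P$ has $m+1$ zeros. By Rolle's theorem, $g$ has $m$ distinct zeros $z_1,\dots,z_m$ in $[x_0,x_m]$, and $g^{(m-1)}$ has at least one. Since $P'$ has degree less than $m$, we have $g^{(m)}=f^{(m)}$ almost everywhere. Hence

$$\max_{[x_0,x_m]}|g^{(m-1)}|\le\int_{x_0}^{x_m}|f^{(m)}|\le ML^{1-1/p}. \tag{3.1}$$

We may assume that $g(x)\ne0$. Choose $\kappa$ so that $g(y)-\kappa\prod_{j<m}(y-z_j)$ vanishes at $y=x$. This function has $m$ distinct zeros, so its $(m-1)$st derivative vanishes at some $\xi\in[x_0,x_m]$. Thus $\kappa=g^{(m-1)}(\xi)/(m-1)!$. Since $|g(x)|\le|\kappa|L^{m-1}$, (3.1) gives (1.4). ∎

## APPENDIX

We prove the Lemma using two standard facts.

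**(a)** Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables with partial sums $S_r$. The $r+1$ gaps cut from $[0,1]$ by $r$ independent uniform points are jointly distributed as $(\xi_1,\dots,\xi_{r+1})/S_{r+1}$. See [4].

**(b)** A sum of $r$ independent copies of a fixed random variable, all of whose moments are finite, differs from its mean by $O(\sqrt r)$ in every $L_q$, $q<\infty$. This follows from the Marcinkiewicz–Zygmund inequality [2], or by expanding an even power.

**Proof of the Lemma.** Put $u=F(x)$, and let $N$ be the number of observations not exceeding $x$. Then $N$ is binomial $(n,u)$, and $\Omega=\{k<N\le(\ell-m+1)k\}$. Since $(\ell-m+1)k\ge n-mk$ and $k/n\to0$, Chebyshev's inequality gives $\Pr(\Omega^c)=O(1/n)$. On $\Omega$, the index $i$ is a function of $N$.

Given $N$, the points $F(t_r)$ form independent ordered uniform samples of sizes $N$ and $n-N$ from $[0,u]$ and $[u,1]$. Take two exponential sequences $(\xi_r)$ and $(\xi'_r)$, independent of each other and of $N$, with partial sums $S_r$ and $S'_r$. By (a), we may represent the successive gaps to the left and to the right of $u$ as

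$$\frac{\xi_r}{(n+1)V}\quad\text{and}\quad\frac{\xi'_r}{(n+1)V'},\qquad\text{where}\quad V=\frac{S_{N+1}}{(n+1)u},\quad V'=\frac{S'_{n-N+1}}{(n+1)(1-u)}.$$

The variable $S_{N+1}$ is distributed as one exponential plus $n$ independent products of a Bernoulli$(u)$ variable and an exponential. The same holds for $S'_{n-N+1}$, with $1-u$ in place of $u$. By (b), $V-1$ and $V'-1$ are $O(n^{-1/2})$ in every $L_q$.

Fix $j$. The interval $[F(x_{j-1}),F(x_j)]$ consists of $k$ of these gaps, or of $k+1$ if it contains $u$. Let $kZ$ be the sum of the corresponding exponentials. Then

$$Y_j=Z/W\quad\text{for some }W\text{ between }V\text{ and }V'. \tag{A.1}$$

In particular, $\varepsilon=1-W$ satisfies $\|\varepsilon\|_q=O(n^{-1/2})$ for every $q$.

Which exponentials enter $Z$ depends only on $N$. So, given $N$, the variable $kZ$ has the gamma distribution with shape $k$ or $k+1$. It follows that

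$$\|Z-1\|_2^2\le\frac{k+2}{k^2},\qquad\|Z-1\|_q=O(k^{-1/2}),\qquad\|1/Z\|_q=O(1). \tag{A.2}$$

The second bound is (b). The third holds because a gamma variable of shape $r$ has $(-q)$th moment $1/((r-1)\cdots(r-q))$ for integers $1\le q<r$.

By (A.1), $Y_j=Z+Y_j\varepsilon$. Substituting this identity into itself gives

$$Y_j=Z+Z\varepsilon+Y_j\varepsilon^2.$$

Trivially $Y_j\le1/\delta$. Therefore, for every $q$,

$$\|Y_j-Z\|_q\le\|Z\|_{2q}\|\varepsilon\|_{2q}+\delta^{-1}\|\varepsilon\|_{2q}^2=O(n^{-1/2}+k^{-1})=o(k^{-1/2}).$$

With (A.2), this gives $\|Y_j-1\|_2^2\le(1+o(1))/k$ and $\|Y_j-1\|_q=O(k^{-1/2})$. Summing over $j$ yields the two bounds on $T$.

Finally, $\|1/Y_j\|_q\le\|W\|_{2q}\|1/Z\|_{2q}=O(1)$, so $\|R\|_q=O(1)$ for every $q$. Since $0\le R-1\le RT$, the Cauchy–Schwarz inequality gives $\|R-1\|_q\to0$. ∎

## REFERENCES

[1] Isaacson, E., and Keller, H. B. (1966). *Analysis of Numerical Methods.* Wiley, New York.

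[2] Marcinkiewicz, J., and Zygmund, A. (1937). Sur les fonctions indépendantes. *Fund. Math.* 29, 60–90.

[3] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1065–1076.

[4] Pyke, R. (1965). Spacings. *J. Roy. Statist. Soc. Ser. B* 27, 395–449.

[5] Van Ryzin, J. (1973). A histogram method of density estimation. *Comm. Statist.* 2, 493–506.

[6] Wahba, G. (1970). A polynomial algorithm for density estimation. University of Wisconsin, Department of Statistics, Technical Report No. 236.

[7] Wahba, G. (1971). A polynomial algorithm for density estimation. *Ann. Math. Statist.* 42, 1870–1886.

[8] Wahba, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation. *Ann. Statist.* 3, 15–29.

[9] Waldron, S. (1997). $L_p$-error bounds for Hermite interpolation and the associated Wirtinger inequalities. *Constr. Approx.* 13, 461–479.
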